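# Single-Loop Gromov–Wasserstein Graph Partitioning Is Volume-Preserving Mean Curvature Flow on a Logarithmic Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman alternating projected gradient method (BAPG) is a single-loop solver for the Gromov–Wasserstein problem that is used to partition graphs. Existing theory describes its limit points. We ask how the partition moves on the way there. For two clusters on a geometric graph with interaction length $\varepsilon$, we prove that the cut after $k$ iterations lies within $O(\varepsilon)$ of volume-preserving mean curvature flow at time $\kappa\varepsilon^2\log k$. This holds on any fixed time interval on which the flow is smooth. The constant $\kappa$ is explicit and is bounded above and below independently of the step size. As a consequence, on a planar grid of $n$ points BAPG needs $\exp(\Theta(n^{1/3}))$ iterations to straighten a wavy cut, although no local minimum stops it. Adding one entrywise power to the update gives the same motion in $\Theta(n^{5/6})$ iterations.

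## 1 Introduction

The Gromov–Wasserstein (GW) distance compares two spaces through their internal distances (Mémoli, 2011). When one space is a graph and the other consists of a few isolated self-connected nodes, a GW coupling is a soft partition of the graph with prescribed cluster sizes. Xu et al. (2019a) proposed this approach with adjacency matrices, and Chowdhury and Needham (2021) developed it with heat kernels.

Most GW solvers, including the Bregman proximal gradient method (BPG) of Xu et al. (2019b), solve a transport problem at every iteration. Li et al. (2022) replaced this inner loop by one row normalization and one column normalization. Their method, BAPG, leaves the marginal constraints slightly violated, yet it gave the best partitions among the GW solvers in most of their tests. They proved that its limit points are fixed points under a symmetry assumption on the divergence, later relaxed by Li et al. (2023). Zhang and Uribe (2026) remove the infeasibility with increasing penalties and bound a weighted residual. Chen and So (2026) study iterate convergence of BPG, and Liang and Yang (2026) prove convergence of an inexact projected gradient method. None of these results identifies the partition that BAPG holds after $k$ iterations. We therefore ask: *by what law, and how fast, does BAPG move a cut?*

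We answer this question for two clusters on geometric graphs, starting from a seed partition with smooth boundary. The cut moves by **volume-preserving mean curvature flow**, and the time of the flow is proportional to the **logarithm** of the iteration count (Theorem 7). The result holds for every fixed normalized step size and makes no assumption on the iterates. It also shows what the infeasibility does: the column normalization acts as a feedback control on the cluster sizes and produces the Lagrange multiplier of the flow.

The law of motion determines the iteration complexity, including the constant in the exponent (Corollary 9). For any $M$, the cut can remain $M$ times larger than optimal for $\exp(\Omega(n^{1/3}))$ iterations, and this is also true of BPG (Proposition 10). The cause is that old gradients are never forgotten. A **discounted BAPG** follows the same flow in polynomially many iterations.

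Two lines of earlier work are closest to ours. First, Panageas et al. (2023) and Anagnostides et al. (2026) prove exponential lower bounds for fictitious play and multiplicative weights in potential games, and Cai et al. (2024) show that lack of forgetting slows learning in zero-sum games. The inertia behind our lower bound is the same. Those papers design payoff matrices to exploit it, whereas we find it on standard geometric graphs and determine the trajectory.

Second, the threshold dynamics of Merriman, Bence and Osher (1992) converges to mean curvature flow (Evans, 1993; Ishii et al., 1999), also on graphs (Laux and Lelmi, 2022). McAlister and Burns (2026) connect this flow to myopic best response. Volume-constrained versions are due to Ruuth and Wetton (2003) and Jacobs et al. (2018), with conditional convergence proofs by Laux and Swartz (2017) and Krämer (2025). We borrow the kernel expansion and the use of barriers from this literature. Enforcing the volume by a feedback force appears in Kim and Kwon (2020). Thresholding keeps only the current partition. BAPG remembers all earlier ones and has a global feedback that destroys the comparison principle. We handle this with barriers whose profile and position are driven by the algorithm's own normalization constants.

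## 2 Algorithms

This section describes the graphs and the flow, and then rewrites BAPG and its discounted version as averaging schemes.

### 2.1 Problem Setup

Let $D_X\in\mathbb R^{n\times n}$ be symmetric and nonnegative, let $\mu=\mathbf 1_n/n$, and let $\nu=(\nu_+,\nu_-)$ be a positive probability vector. With $D_Y=I_2$, the GW problem reads

$$\min_{\pi\in\mathbb R^{n\times2}}\ -\operatorname{Tr}(D_X\pi\pi^T)\quad\text{s.t.}\quad \pi\mathbf 1_2=\mu,\ \ \pi^T\mathbf 1_n=\nu,\ \ \pi\ge0. \tag{1}$$

A coupling is rounded to the cluster $S=\{i:\pi_{i+}>\pi_{i-}\}$. On hard assignments the objective is a constant plus $2\operatorname{cut}(S)/n^2$, where $\operatorname{cut}(S)=\sum_{i\in S,j\notin S}(D_X)_{ij}$.

The nodes are points $x_1,\dots,x_n$ of the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. Let $\varphi$ be either the uniform density on the unit ball or the standard Gaussian density, and put

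$$Kf(x)=\int_{\mathbb R^d} f(x+\varepsilon\xi)\varphi(\xi)\,d\xi .$$

**Assumption 1 (Geometric Graph).** The torus is partitioned into cells $U_i\subset B(x_i,C_0\varepsilon^3)$ of volume $1/n$. We identify vectors in $\mathbb R^n$ with functions constant on cells, and node sets with unions of cells. For some $\Lambda>0$, the matrix $P=D_X/\Lambda$ satisfies

$$\|Pf-Kf\|_\infty\le C_0\varepsilon^2\|f\|_\infty\qquad\text{for all }f\in\mathbb R^n .$$

**Lemma 2.** *Assumption 1 holds, with $C_0$ independent of $n$ and $\varepsilon\le1/4$, in the following cases.*

*(a) Cells of volume $1/n$ within distance $O(\varepsilon^3)$ of their nodes exist, and $D_X$ is the adjacency matrix that joins distinct points at distance at most $\varepsilon$.*

*(b) The nodes form the regular grid of side $m\ge\varepsilon^{-3}$, and $D_X=\exp(-d\varepsilon^2m^2\mathcal L)$, where $\mathcal L$ is the normalized Laplacian of the nearest-neighbor graph.*

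**Proof.** (a) Take the ball kernel and $\Lambda=n|B(0,\varepsilon)|$. For $x\in U_i$, the union of the cells of the neighbors of $i$ differs from $B(x,\varepsilon)$ only inside $U_i$ and a shell of width $O(\varepsilon^3)$. These sets have volume $O(\varepsilon^{d+2})$.

(b) Take the Gaussian kernel, cubical cells and $\Lambda=1$. Then $P$ is the transition matrix of a continuous-time walk. On $\mathbb Z^d$, its coordinates are independent with characteristic function $e^{-a(1-\cos\vartheta)}$, where $a=\varepsilon^2m^2\ge\varepsilon^{-4}$. Let $(f_j)_{j\in\mathbb Z}$ be the law of one coordinate minus $(2\pi a)^{-1/2}e^{-j^2/2a}$. Poisson summation and Taylor's formula give

$$|\hat f(\vartheta)|+a^{-1/2}|\hat f'(\vartheta)|\le Ca^{-1}e^{-a\vartheta^2/C}\qquad(|\vartheta|\le\pi).$$

By Cauchy–Schwarz and Parseval, $\|f\|_1^2\le C\sqrt a\sum_j(1+j^2/a)f_j^2\le Ca^{-2}$. Replacing the sampled Gaussian by its cell integrals, centered anywhere in $U_i$, costs $O(a^{-1/2})=O(\varepsilon^2)$ in $\ell^1$. Errors add over coordinates, and wrapping onto the torus does not increase them. ∎

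Case (a) includes grids of side $m\ge\varepsilon^{-3}$. It also includes random geometric graphs in dimension two with $\varepsilon\ge(\log n)^{1/4}n^{-1/6}$. Indeed, with probability tending to one, $n$ independent uniform points admit equal-area cells within distance $O((\log n)^{3/4}n^{-1/2})$ of their nodes (Leighton and Shor, 1989; García Trillos and Slepčev, 2015).

**Definition 3 (Volume-Preserving Mean Curvature Flow).** Let $(E_t)_{0\le t\le T}$ be subsets of $\mathbb T$ bounded by a smooth family of embedded closed hypersurfaces $\Gamma_t$. Choose $r_0>0$ and a smooth function $s(x,t)$ with the following properties. It equals the signed distance to $\Gamma_t$, positive in $E_t$, within distance $r_0$ of $\Gamma_t$. Elsewhere it has the same sign as that distance and $|s|>r_0$. The mean curvature of $\Gamma_t$ is $H=-\Delta s$, and $\bar H(t)$ is its average over $\Gamma_t$. The family is a volume-preserving mean curvature flow if

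$$\partial_ts=\Delta s+\bar H(t)\qquad\text{on }\Gamma_t. \tag{2}$$

We fix such a flow with $|E_t|=\nu_+$. Some initial bias is needed in general, since for $\nu_+=\nu_-$ the product coupling is a fixed point of BAPG on every graph. For any fixed $\theta\in(0,1)$, however small, we start near $W/n$, where

$$W=(1-\theta)\mathbf 1_n\nu^T+\theta\,[\,\mathbf 1_{S_0},\ \mathbf 1_{S_0^c}\,],\qquad S_0=\{i:x_i\in E_0\}. \tag{3}$$

### 2.2 Bregman Alternating Projected Gradient (BAPG)

Let $\operatorname{Row}$ rescale the rows of a positive matrix to have sums $\mu$, and let $\operatorname{Col}$ rescale its columns to have sums $\nu$. On problem (1), the method of Li et al. (2022) is

$$\pi^{k+1}=\operatorname{Row}\big(w^k\odot e^{D_Xw^k/\rho}\big),\qquad w^{k+1}=\operatorname{Col}\big(\pi^{k+1}\odot e^{D_X\pi^{k+1}/\rho}\big), \tag{4}$$

with entrywise exponentials. We fix the normalized step size $\beta=\Lambda/(n\rho)$, which may be any positive number. For $k\ge1$, let $S_k$ be the cluster obtained by rounding $\pi^k$.

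**Theoretical Insights for BAPG.** The following heuristic guides the proof. As in dual averaging (Nesterov, 2009), the log-odds of a node add up all the gradients it has seen. They soon become large, so the coupling is nearly a hard partition, obtained by thresholding the *average* of the past gradients. A full thresholding step would move the boundary by order $\varepsilon^2H$. The newest gradient has weight only $1/k$, so the total motion is of order $\varepsilon^2H\log k$. In the variable $\log k$, the scheme resembles a neural field equation with Heaviside nonlinearity (Coombes et al., 2012).

### 2.3 Discounted BAPG (dBAPG)

To make old gradients fade, we replace the first update in (4) by

$$\pi^{k+1}=\operatorname{Row}\big((w^k)^{\odot(1-\gamma)}\odot e^{D_Xw^k/\rho}\big). \tag{5}$$

Such entrywise powers are familiar from entropically regularized GW (Solomon et al., 2016). We treat all $\gamma\in[0,\varepsilon^3]$ together. BAPG is the case $\gamma=0$, and we call the case $\gamma=\varepsilon^3$ dBAPG.

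Let $p_k^\pm$ be the columns of $n\pi^k$. Put $p_k=p_k^+$ and $\ell_k=\log(p_k^+/p_k^-)$, so that $p_k=\sigma(\ell_k)$ with $\sigma(\ell)=1/(1+e^{-\ell})$. For $k\ge1$, the columns of $nw^k$ are

$$q_k^\pm=c_k^\pm\,p_k^\pm e^{\beta(Pp_k^\pm-1)},\qquad c_k^\pm=\frac{\nu_\pm}{I_k^\pm},\qquad I_k^\pm=\int_{\mathbb T}p_k^\pm e^{\beta(Pp_k^\pm-1)} .$$

The row step gives $\ell_{k+1}=(1-\gamma)\log(q_k^+/q_k^-)+\beta P(q_k^+-q_k^-)$. For $c=(c^+,c^-)$ and $p:\mathbb T\to[0,1]$, define

$$\mathcal F_c(p)=\beta K\big[2p-1+c^+pe^{\beta(Kp-1)}-c^-(1-p)e^{-\beta Kp}\big]+\log(c^+/c^-).$$

For fixed $c$, this map is order preserving and Lipschitz in the supremum norm. By Assumption 1,

$$\ell_{k+1}=(1-\gamma)\ell_k+\mathcal F_{c_k}(p_k)+O(\varepsilon^2), \tag{6}$$

uniformly for $c_k$ in a compact subset of $(0,\infty)^2$. Set

$$N_k=\sum_{j=0}^{k-1}(1-\gamma)^j,\qquad \alpha_k=\frac1{N_{k+1}},\qquad z_k=\frac{\ell_k}{N_k}.$$

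Since $N_{k+1}=(1-\gamma)N_k+1$, equation (6) becomes

$$z_{k+1}=(1-\alpha_k)z_k+\alpha_k\big(\mathcal F_{c_k}(p_k)+O(\varepsilon^2)\big). \tag{7}$$

Summing the geometric series and using $(1-\gamma)^k\le1/(1+k\gamma)$ gives

$$\max\{1/k,\gamma\}\le 1/N_k\le 1/k+\gamma. \tag{8}$$

Table 1 summarizes what we prove about these methods.

| Method | Single-loop? | Flow time after $k$ iterations | Iterations to straighten the cut |
|---|---|---|---|
| BPG | No | $\kappa_0\varepsilon^2\log k$ | $\exp(\Theta(n^{1/3}))$ |
| BAPG | Yes | $\kappa\varepsilon^2\log k$ | $\exp(\Theta(n^{1/3}))$ |
| dBAPG | Yes | $\kappa\varepsilon^5k$ | $\Theta(n^{5/6})$ |

*Table 1: Leading-order behavior on the planar instance of Section 4.*

## 3 Theoretical Results

Unless stated otherwise, constants may depend on $d,\varphi,C_0,\beta,\theta,\nu$ and the flow, but not on $\varepsilon,n,\gamma$ or $k$. We write $|c-1|=\max_\pm|c^\pm-1|$.

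The analysis rests on the response of $\mathcal F_c$ to a curved boundary. Write $\xi=(\xi_1,y)\in\mathbb R\times\mathbb R^{d-1}$ and define

$$\varphi_1(v)=\int\varphi(v,y)\,dy,\qquad \Phi(v)=\int_{-\infty}^v\varphi_1,\qquad \psi(v)=\int y_1^2\,\varphi(v,y)\,dy .$$

For the Gaussian, $\psi=\varphi_1$. For the ball, $\varphi_1\propto(1-v^2)_+^{(d-1)/2}$ and $\psi=(1-v^2)\varphi_1/(d+1)$. Next let

$$g(v)=\mathbf 1_{\{v>0\}}e^{-\beta\Phi(-v)},\qquad Y=\varphi_1*g,\qquad Y_1=\psi*dg+\beta\,\varphi_1*(g\psi).$$

The measure $dg$ has an atom of mass $e^{-\beta/2}$ at $0$ and density $\beta\varphi_1g$ elsewhere. Finally, put

$$\begin{aligned}Z_c(v)&=\beta\big[2\Phi(v)-1+c^+Y(v)-c^-Y(-v)\big]+\log(c^+/c^-),\\ V_c(v)&=\beta\big[2\psi(v)+c^+Y_1(v)+c^-Y_1(-v)\big].\end{aligned}$$

**Proposition 4 (Curvature Expansion).** *Let $v=s(\cdot,t)/\varepsilon-\tau$, where $t\in[0,T]$ and $|\tau|\le r_0/(4\varepsilon)$. Uniformly in these parameters, in $x\in\mathbb T$ and in $c\in[1/2,2]^2$,*

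$$\mathcal F_c(\mathbf 1_{\{v>0\}})=Z_c(v)+\tfrac\varepsilon2\,\Delta s\,V_c(v)+O(\varepsilon^2).$$

**Proof.** We first show that, for $|\tau|\le r_0/(2\varepsilon)$,

$$K\mathbf 1_{\{v>0\}}=\Phi(v)+\tfrac\varepsilon2\Delta s\,\psi(v)+O(\varepsilon^2). \tag{9}$$

If $|s(x,t)|\ge r_0$, then $|v(x)|\ge r_0/(2\varepsilon)$. Since $s$ is Lipschitz and $\varphi$ decays rapidly, both sides equal $\mathbf 1_{\{v(x)>0\}}+O(\varepsilon^2)$.

Otherwise, $|\nabla s|=1$ and $\nabla^2s\,\nabla s=0$ at $x$. Take the $\xi_1$-axis along $\nabla s$. Then

$$v(x+\varepsilon\xi)=v+\xi_1+\varepsilon q(y)+O(\varepsilon^2|\xi|^3),$$

where $v=v(x)$ and $q$ is a quadratic form of trace $\Delta s/2$. In the shell $j-1\le|\xi|<j$, the remainder affects the sign only on a set of volume $O(\varepsilon^2j^{d+2})$. Summing against $\varphi$ shows that dropping it costs $O(\varepsilon^2)$. By symmetry in $\xi_1$,

$$K\mathbf 1_{\{v>0\}}(x)=\Phi(v)+\int\!\!\int_0^{\varepsilon q(y)}\varphi(v+r,y)\,dr\,dy+O(\varepsilon^2).$$

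Replacing $\varphi(v+r,y)$ by $\varphi(v,y)$ produces the second term of (9). For the Gaussian this costs $O(\varepsilon^2)$, because $|\partial_1\varphi|\le Ce^{-|y|^2/2}$. For the ball, the two values can differ only if $|y|\le1$ and $\big||y|^2-(1-v^2)\big|\le C\varepsilon|y|^2$. These $y$ have volume $O(\varepsilon)$, so the cost is again $O(\varepsilon^2)$. This proves (9).

Let $G$ be $g$ or $g\psi$. Then $G(v)=\int\mathbf 1_{\{v>r\}}\,dG(r)$, and the finite measure $|dG|$ has exponentially small tails. Integrating (9) gives, for $|\tau|\le r_0/(4\varepsilon)$,

$$K[G(v)]=(\varphi_1*G)(v)+\tfrac\varepsilon2\Delta s\,(\psi*dG)(v)+O(\varepsilon^2).$$

For $p=\mathbf 1_{\{v>0\}}$, equation (9) also gives

$$pe^{\beta(Kp-1)}=g(v)+\tfrac{\beta\varepsilon}2\Delta s\,(g\psi)(v)+O(\varepsilon^2).$$

Apply $K$. Moving the factor $\varepsilon\Delta s$ outside $K$ costs $O(\varepsilon^2)$, so

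$$K[pe^{\beta(Kp-1)}]=Y(v)+\tfrac\varepsilon2\Delta s\,Y_1(v)+O(\varepsilon^2).$$

The same formula holds for $1-p$ with $(-s,-v)$ in place of $(s,v)$. Substituting into $\mathcal F_c$ proves the claim. ∎

The profile $Z=Z_{(1,1)}$ is odd and nondecreasing, with limits $\pm2\beta$. Set $\zeta=Z'(0)>0$ and

$$\kappa=\frac{V_{(1,1)}(0)}{2\zeta}=\frac12\cdot\frac{(1+e^{-\beta/2})\psi(0)+2\beta\int_0^\infty\varphi_1\psi g}{(1+e^{-\beta/2})\varphi_1(0)+\beta\int_0^\infty\varphi_1^2g}. \tag{10}$$

The functions $\varphi_1$ and $\psi$ are continuous, of bounded variation, and smooth near $0$. Their convolutions with bounded functions are therefore Lipschitz. Hence $Z_c$ is $C^1$, and there is a constant $L$ such that, for all $v\in\mathbb R$ and $c\in[1/2,2]^2$,

$$0\le Z_c'\le L,\qquad|V_c|\le L,\qquad|Z_c'(v)-\zeta|+|V_c(v)-2\kappa\zeta|\le L(|v|+|c-1|). \tag{11}$$

**Remark 5.** Let $\kappa_0=\psi(0)/(2\varphi_1(0))$, which is $1/2$ for the Gaussian and $1/(2d+2)$ for the ball. Both $\varphi_1$ and $\psi$ are largest at $0$, and $\beta\int_0^\infty\varphi_1g=1-e^{-\beta/2}$. Thus $\kappa_0/2\le\kappa\le3\kappa_0$ for every $\beta>0$.

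### 3.1 The First Iterations of BAPG

We first show that the iteration amplifies the seed (3) without displacing it. Put $u_0=s(\cdot,0)/\varepsilon$.

**Lemma 6.** *There is a constant $C_\theta>0$ with the following property. For each $k\ge1$ there are $R,\delta_0,\varepsilon_0>0$, depending on $k$, such that $\varepsilon\le\varepsilon_0$ and $\|nw^0-W\|_\infty\le\delta_0$ imply*

$$\|\ell_k\|_\infty\le2\beta k+C_\theta,\qquad \pm\ell_k\ge2\beta k-C_\theta\ \text{ on }\{\pm u_0\ge R\}.$$

*If $\nu_+=\nu_-$, then also $\pm\ell_k\ge1/C_\theta$ on these sets.*

**Proof.** Consider first the iteration with $P$ replaced by the identity and $\gamma=0$. Run it on two points, "in" and "out", of masses $\nu_+$ and $\nu_-$, starting from the two distinct rows of $W$. Let $\bar c_k$ be its normalization constants. Put

$$J(p)=pe^{\beta(p-1)},\qquad\Theta(q)=\log q+\beta q,\qquad\ell_*=\Theta(\nu_+)-\Theta(\nu_-).$$

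At each of the two points, $\ell_{k+1}=\Theta(q_k^+)-\Theta(q_k^-)$. For $k\ge1$ we have $q_k^\pm=\bar c_k^\pm J(p_k^\pm)$, so

$$\ell_{k+1}-\ell_k=\beta\big[2p_k-1+\bar c_k^+J(p_k)-\bar c_k^-J(1-p_k)\big]+\log(\bar c_k^+/\bar c_k^-). \tag{12}$$

The function $q_k^\pm$ has mean $\nu_\pm$. By induction, $q_k^+$ is larger at "in" and $q_k^-$ is larger at "out". Therefore $\ell_k^{\rm in}>\ell_*>\ell_k^{\rm out}$ for all $k\ge1$.

By (12), the gap $\ell_k^{\rm in}-\ell_k^{\rm out}$ increases by at least $2\beta(p_k^{\rm in}-p_k^{\rm out})$ per step. The interval $[\ell_k^{\rm out},\ell_k^{\rm in}]$ contains $\ell_*$ and never gets shorter. So this increment is bounded below by a positive constant, and the gap tends to infinity.

The increments (12) are continuous functions of $(p^{\rm in},p^{\rm out})$ on the compact set $[\sigma(\ell_*),1]\times[0,\sigma(\ell_*)]$. When $p^{\rm out}=0$ and $p^{\rm in}=p$, we have $\bar c^+=1/J(p)$ and $\bar c^-\le1$. The increment of $\ell^{\rm in}$ is then

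$$\beta p+\beta\big(1-\bar c^-J(1-p)\big)-\log p-\log\bar c^-\ \ge\ \beta\sigma(\ell_*).$$

Hence there are $R_1,\delta_1>0$ such that $\ell^{\rm in}$ increases by at least $\delta_1$ whenever $-\ell^{\rm out}\ge R_1$. Exchanging the labels, we may also assume that $-\ell^{\rm out}$ increases by at least $\delta_1$ whenever $\ell^{\rm in}\ge R_1$.

Let $C$ bound the absolute values of all increments. Once the gap exceeds $2R_1+C$, suppose that one of $\ell^{\rm in}$ and $-\ell^{\rm out}$ is below $R_1$. Then it increases by at least $\delta_1$, while the other stays above $R_1$. Eventually both are at least $R_1$, and from then on both grow linearly. It follows that $(p_k^{\rm in},p_k^{\rm out})\to(1,0)$ and $\bar c_k\to(1,1)$ geometrically. By (12),

$$\ell_k^{\rm in}=2\beta k+O(1),\qquad\ell_k^{\rm out}=-2\beta k+O(1). \tag{13}$$

If $\nu_+=\nu_-$, symmetry also gives $\ell_k^{\rm in}=-\ell_k^{\rm out}\ge\ell_1^{\rm in}>0$.

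We now return to the graph. For a uniformly bounded family of functions $f$, write $f\rightsquigarrow(f^{\rm in},f^{\rm out})$ if

$$\lim_{R\to\infty}\ \limsup_{(\varepsilon,\delta_0)\to0}\Big(\sup_{u_0\ge R}|f-f^{\rm in}|+\sup_{u_0\le-R}|f-f^{\rm out}|\Big)=0,$$

uniformly over admissible graphs, $\gamma$ and $w^0$. This relation holds for the columns of $nw^0$, and it is preserved by continuous pointwise operations. It is preserved by $P$, by Assumption 1 and the bound $|u_0(x+\varepsilon\xi)-u_0(x)|\le C|\xi|$. It also implies $\int f\to\nu_+f^{\rm in}+\nu_-f^{\rm out}$, since $\{|u_0|<R\}$ has volume $O(R\varepsilon)$.

Over any fixed number of steps, the entries of $n\pi$ and $nw$ stay in a compact subset of $(0,\infty)$. Induction therefore gives $\ell_k\rightsquigarrow(\ell_k^{\rm in},\ell_k^{\rm out})$ and $c_k\to\bar c_k$ for each $k$. Together with (13), this proves the lower bounds.

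For the upper bound, note that $\ell_1$ is bounded and that

$$\|\mathcal F_c(p)\|_\infty\le2\beta+\beta|c-1|+|\log(c^+/c^-)|.$$

The excess over $2\beta$ is summable along $(\bar c_k)$, so (6) finishes the proof. ∎

### 3.2 Convergence to Mean Curvature Flow

Define the clock

$$t_k=\kappa\varepsilon^2\sum_{j=1}^k\frac1{N_j},\qquad\text{so that}\quad t_{k+1}-t_k=\kappa\varepsilon^2\alpha_k .$$

For BAPG, $t_k=\kappa\varepsilon^2\log k+O(\varepsilon^2)$.

**Theorem 7 (Law of Motion).** *Fix $\beta>0$, $\theta\in(0,1)$, and a smooth flow (2) on $[0,T]$ with $|E_0|=\nu_+$. There are constants $C,k_0,\delta_0,\varepsilon_0>0$ with the following property. Suppose that Assumption 1 holds with $\varepsilon\le\varepsilon_0$, that $0\le\gamma\le\varepsilon^3$, and that $\|nw^0-W\|_\infty\le\delta_0$. Then for every $k\ge k_0$ with $t_k\le T$, and every $x$ with $\operatorname{dist}(x,\Gamma_{t_k})\ge C\varepsilon$,*

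$$\ell_k(x)\ge N_k/C\ \text{ if }x\in E_{t_k},\qquad \ell_k(x)\le-N_k/C\ \text{ if }x\notin E_{t_k}.$$

*In particular, $|S_k\triangle E_{t_k}|=O(\varepsilon)$. If $\nu_+=\nu_-$, one may take $k_0=1$.*

**Proof.** Put

$$u_k=\frac{s(\cdot,t_k)}\varepsilon,\qquad v_0=\frac\zeta{8L},\qquad\chi(v)=\min\{|v|,v_0\},\qquad e_k=N_k^{-2/3}+\varepsilon^2 .$$

We will choose constants $C_1,C_2,C_3,C_4\ge1$, a small $\lambda_*>0$, an index $k_1$, a number $B\ge1$, and finally $\delta_0$ and $\varepsilon_0$, in this order. Define widths $b_k$ for $k\ge k_1$ by

$$b_{k_1}=B,\qquad b_{k+1}=b_k+C_4\alpha_kr_k,\qquad r_k=e_k+\varepsilon^2b_k,$$

and set

$$\lambda_k=e_k+\varepsilon b_k,\qquad\eta_k=C_3(\varepsilon+e_k).$$

Consider the indices with $t_{k+1}\le T$. Over these, $\sum\alpha_k\le T/(\kappa\varepsilon^2)$. By (8), we have $e_k\le k^{-2/3}+2\varepsilon^2$, and $\alpha_k\le2/k$ for $k\le\varepsilon^{-3}$. Splitting the sum at $k=\varepsilon^{-3}$ gives $\sum\alpha_ke_k\le5+3T/\kappa$. Thus, whenever $t_k\le T$,

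$$b_k\le b_{\max}:=\big(B+C_4(5+3T/\kappa)\big)e^{C_4T/\kappa}. \tag{14}$$

Taking $k_1$ large and then $\varepsilon_0$ small therefore ensures $\lambda_k\le\lambda_*$ throughout. Below, "by smallness" refers to a condition on $\lambda_*$, which may depend on $C_1,\dots,C_4$. For $\lambda_*\le1/4$ we have

$$\alpha_k\le e_k\le r_k\le\varepsilon+e_k\le\lambda_k,\qquad\varepsilon\lambda_k\le r_k,\qquad\eta_k\lambda_k\le2C_3r_k. \tag{15}$$

Moreover, $1\ge N_k/N_{k+1}\ge1-\alpha_k$, and $(1-\alpha)^{2/3}\ge1-\frac34\alpha$ on $[0,\frac14]$. Hence

$$\lambda_{k+1}\ge(1-\tfrac34\alpha_k)\lambda_k,\qquad\eta_k\ge\eta_{k+1}\ge(1-\tfrac34\alpha_k)\eta_k. \tag{16}$$

We construct inductively numbers $a_k$ and $C^1$ functions $Q_k:\mathbb R\to\mathbb R$ with three properties.

- **(A) Position.** $|a_k|\le C_1b_k$.
- **(B) Profile.** $Q_k(0)=0$, $0\le Q_k'\le L$, and $|Q_k'(v)-\zeta|\le L|v|+C_2\lambda_k$ for all $v$.
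- **(C) Barriers.** With $v_k^\pm=u_k+a_k\pm b_k$, everywhere on $\mathbb T$,
$$Q_k(v_k^-)-\eta_k\chi(v_k^-)\ \le\ z_k\ \le\ Q_k(v_k^+)+\eta_k\chi(v_k^+).$$

Assume that they hold at $k$. Steps 1–4 establish them at $k+1$ when $t_{k+1}\le T$, and Step 5 starts the induction. Write $\alpha=\alpha_k$.

**Step 1: Localization of the Cut.** By (B) and smallness, $Q_k(v)\ge\frac34\zeta\chi(v)$ for $v\ge0$, and $Q_k(v)\le-\frac34\zeta\chi(v)$ for $v\le0$. Also $\eta_k\le\zeta/8$. Hence (C) gives

$$z_k\ge\tfrac\zeta2\chi(v_k^-)\ \text{ where }v_k^-\ge0,\qquad z_k\le-\tfrac\zeta2\chi(v_k^+)\ \text{ where }v_k^+\le0. \tag{17}$$

By smallness, $e_k\le v_0$ and $N_k$ is large. Where $v_k^->e_k$, we therefore have $\ell_k\ge\zeta N_k^{1/3}/2$, and so $1-p_k\le e^{-\ell_k}\le e_k$. The other side is symmetric. Thus

$$\mathbf 1_{\{v_k^->e_k\}}-e_k\ \le\ p_k\ \le\ \mathbf 1_{\{v_k^+\ge-e_k\}}+e_k. \tag{18}$$

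**Step 2: Feedback from the Column Normalization.** In this step, no constant depends on $C_1,\dots,C_4$. By smallness, $\varepsilon(|a_k|+2b_k)\le r_0/4$. The level sets $\{s=r\}$ with $|r|\le r_0/4$ have areas bounded above and below by positive constants.

Let $\hat p=\mathbf 1_{\{u_k+a_k>0\}}$. The coarea formula and (18) give

$$\|p_k-\hat p\|_1=O(\lambda_k),\qquad\int\hat p=\nu_++\varepsilon Aa_k,$$

where $A$ lies between two positive constants. The bound on the area also gives $\int\hat p\,K(1-\hat p)=O(\varepsilon)$. The functional $p\mapsto\int pe^{\beta(Kp-1)}$ is Lipschitz in $L^1$ on $[0,1]$-valued functions. At $\hat p$ it differs from $\int\hat p$ by at most $\beta\int\hat p\,K(1-\hat p)$, and likewise at $1-\hat p$. Consequently,

$$I_k^\pm=\nu_\pm\pm\varepsilon Aa_k+O(\lambda_k). \tag{19}$$

By smallness, $c_k\in[1/2,2]^2$. Now

$$c_k^+-c_k^-=\frac{-\varepsilon Aa_k+O(\lambda_k)}{I_k^+I_k^-},\qquad Z_c(0)=\beta Y(0)(c^+-c^-)+\log\frac{c^+}{c^-}.$$

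Therefore $Z_{c_k}(0)=-\varepsilon A'a_k+O(\lambda_k)$, with $A'$ between two positive constants.

Put $\tilde Q=(1-\alpha)Q_k+\alpha Z_{c_k}$. By (B), (11), (19) and smallness, $\zeta/2\le\tilde Q'\le L$ on $[-2v_0,2v_0]$. Since $\tilde Q(0)=\alpha Z_{c_k}(0)$ is small, $\tilde Q$ has a unique zero $-h_k$ in this interval. For some $\xi$ with $|\xi|\le|h_k|$,

$$h_k=\alpha Z_{c_k}(0)/\tilde Q'(\xi). \tag{20}$$

Define

$$Q_{k+1}(v)=\tilde Q(v-h_k),\qquad a_{k+1}=a_k+h_k-\alpha\varepsilon\kappa\bar H(t_k). \tag{21}$$

Then there are a constant $C_*\ge1$ and a number $A''\in[1/C_*,C_*]$ such that

$$|a_{k+1}-(1-\alpha\varepsilon A'')a_k|\le C_*\alpha\lambda_k.$$

Choose $C_1=C_*^2$. Property (A) at $k+1$ follows from

$$|a_{k+1}|\le(1-\alpha\varepsilon/C_*)C_1b_k+C_*\alpha(e_k+\varepsilon b_k)=C_1b_k+C_*\alpha e_k\le C_1b_{k+1}.$$

**Step 3: Propagation of the Profile.** Constants may now depend on $C_1$. By (A), (19) and (20),

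$$|c_k-1|\le C\lambda_k,\qquad|h_k|\le C\alpha\lambda_k. \tag{22}$$

Clearly $Q_{k+1}(0)=0$ and $0\le Q_{k+1}'\le L$. By (B), (11) and (22),

$$|Q_{k+1}'(v)-\zeta|\le L|v|+(1-\alpha)C_2\lambda_k+C\alpha\lambda_k .$$

Choose $C_2\ge4C$. Then (16) gives (B) at $k+1$.

**Step 4: Propagation of the Barriers.** Constants may now depend on $C_1$ and $C_2$, but not on $C_3$ or $C_4$. We treat the lower barrier. The upper one follows by exchanging the two labels.

Fix $x$, and write $v=v_k^-(x)$, $v'=v_{k+1}^-(x)$ and $\mathcal E=\varepsilon\chi(v)+r_k$. The map $\mathcal F_{c_k}$ is order preserving and Lipschitz, so (18) gives

$$\mathcal F_{c_k}(p_k)\ge\mathcal F_{c_k}(\mathbf 1_{\{v_k^->e_k\}})-Ce_k.$$

By (11) and (22), $|V_{c_k}(v-e_k)-2\kappa\zeta|\le C(\chi(v)+\lambda_k)$. Proposition 4 and (15) then yield

$$\mathcal F_{c_k}(p_k)\ge Z_{c_k}(v)+\varepsilon\kappa\zeta\Delta s-C\mathcal E .$$

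Inserting this and (C) into (7), we obtain

$$z_{k+1}\ge\tilde Q(v)-(1-\alpha)\eta_k\chi(v)+\alpha\varepsilon\kappa\zeta\Delta s-C\alpha\mathcal E. \tag{23}$$

Next we compute how the barrier moves. Let $y=u_{k+1}-u_k-\alpha\varepsilon\kappa\bar H(t_k)$. By (21),

$$v'=v+y+h_k-C_4\alpha r_k,\qquad Q_{k+1}(v')=\tilde Q(v+y-C_4\alpha r_k).$$

Taylor's formula gives $y=\alpha\varepsilon\kappa(\partial_ts-\bar H)+O(\alpha\varepsilon^3)$, and in particular $|y|\le C\alpha\varepsilon$. The flow equation (2) implies $|\partial_ts-\bar H-\Delta s|\le C|s|$ on all of $\mathbb T$. Since $s$ is bounded and $s=\varepsilon(v-a_k+b_k)$, we have $|s|\le C(\chi(v)+\lambda_k)$. Hence

$$y=\alpha\varepsilon\kappa\Delta s+O(\alpha\mathcal E).$$

We have $|\tilde Q'-\zeta|\le C(\chi+\lambda_k)$ on $\mathbb R$, so $\tilde Q(v+y)\le\tilde Q(v)+\zeta y+C\alpha\mathcal E$. By smallness, $|y|+C_4\alpha r_k\le v_0$. Since $\tilde Q'\ge0$ everywhere and $\tilde Q'\ge\zeta/2$ on $[-2v_0,2v_0]$,

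$$Q_{k+1}(v')\le\tilde Q(v)+\alpha\varepsilon\kappa\zeta\Delta s+C\alpha\mathcal E-\tfrac\zeta2C_4\alpha r_k\mathbf 1_{\{|v|\le v_0\}}. \tag{24}$$

Finally, $\chi$ is 1-Lipschitz, so (16) and (22) give

$$\eta_{k+1}\chi(v')\ge(1-\tfrac34\alpha)\eta_k\chi(v)-\alpha\eta_k(C\lambda_k+C_4r_k). \tag{25}$$

The curvature terms in (23) and (24) cancel. Combining (23)–(25), we find for a fixed $C\ge1$ that

$$\begin{aligned}\frac{z_{k+1}-Q_{k+1}(v')+\eta_{k+1}\chi(v')}\alpha\ \ge\ &\Big(\frac{\eta_k}4-C\varepsilon\Big)\chi(v)-Cr_k\\&-\eta_k(C\lambda_k+C_4r_k)+\frac\zeta2C_4r_k\mathbf 1_{\{|v|\le v_0\}}.\end{aligned}$$

Choose $C_3=16C/v_0$ and $C_4=\max\{1,\,3C(1+2C_3)/\zeta\}$. We check that the right side is nonnegative.

If $|v|\le v_0$, its first term is nonnegative. By (15) and $\eta_k\le\zeta/8$, the remaining terms add up to at least $r_k\big(\frac38\zeta C_4-C-2CC_3\big)\ge0$.

If $|v|>v_0$, then $\chi(v)=v_0$. Here $C(\varepsilon v_0+r_k)\le2C(\varepsilon+e_k)=\eta_kv_0/8$, and $C\lambda_k+C_4r_k\le v_0/8$ by smallness. The negative terms therefore total at most $\eta_kv_0/4$.

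This proves (C) at $k+1$.

**Step 5: Initialization and Conclusion.** Take $k_1$ so large that also $2C_\theta/k_1\le C_3v_0k_1^{-2/3}/2$, and apply Lemma 6 with $k=k_1$. Write $\eta=\eta_{k_1}$, so that $2C_\theta/k_1\le\eta v_0/2$. For small $\varepsilon$, we have $|u_{k_1}-u_0|\le1$ and

$$|z_{k_1}|\le2\beta+\eta v_0/2,\qquad\pm z_{k_1}\ge2\beta-\eta v_0/2\ \text{ on }\{\pm u_0\ge R\}.$$

Set $Q_{k_1}=Z$ and $a_{k_1}=0$, which gives (A) and (B). Choose $B\ge R+1+v_0$ such that $Z(R+1-B)\le-2\beta+2C_\theta/k_1$. With $v=u_{k_1}-B$, we bound the lower barrier $Z(v)-\eta\chi(v)$ in three cases.

- If $u_0<R$, it is at most $-2\beta-\eta v_0/2$.
- If $u_0\ge R$ and $|v|\ge v_0$, it is at most $2\beta-\eta v_0$.
- If $u_0\ge R$ and $|v|<v_0$, it is at most $Z(v_0)\le Z(2v_0)-\zeta v_0/2\le2\beta-\eta v_0/2$.

In each case it lies below $z_{k_1}$. The upper barrier is symmetric, so (C) holds at $k_1$.

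Thus (A)–(C) hold for all $k\ge k_1$ with $t_k\le T$. By (14) and (17), $\pm z_k\ge\zeta v_0/2$ wherever $\pm u_k\ge(C_1+1)b_{\max}+v_0$. This is the assertion with $k_0=k_1$. If $\nu_+=\nu_-$, the last statement of Lemma 6 covers the finitely many indices $k<k_1$, for which $t_k=O(\varepsilon^2)$. ∎

**Remark 8 (The Role of Infeasibility).** Step 2 shows that a violation of the cluster sizes creates a restoring force. This force is the Lagrange multiplier in (2). Indeed, $\beta Y(0)=1-e^{-\beta/2}$, so (20) and (22) give

$$h_k=\alpha_k\frac{2-e^{-\beta/2}}\zeta\log\frac{c_k^+}{c_k^-}+O(\alpha_k\lambda_k^2).$$

Sum (21), using $a_k=O(1)$ and $\sum\alpha_k\lambda_k^2=O(1)$. For $t_k\le T$, the result is

$$\sum_{j=1}^{k-1}(t_{j+1}-t_j)\,\frac1\varepsilon\log\frac{c_j^+}{c_j^-}=\frac{\kappa\zeta}{2-e^{-\beta/2}}\int_0^{t_k}\bar H\,dt+O(\varepsilon).$$

### 3.3 Iteration Complexity of BAPG and dBAPG

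**Corollary 9.** *In the setting of Theorem 7, let $E^\star\subset\mathbb T$ be a measurable target set, put $D(t)=|E_t\triangle E^\star|$, and fix $\delta>0$. Suppose that*

$$T_\delta:=\inf\{t:D(t)\le\delta\}=\inf\{t:D(t)<\delta\}\in(0,T).$$

*Let $k_\delta$ be the first $k\ge k_0$ with $|S_k\triangle E^\star|\le\delta$. As $\varepsilon\to0$,*

$$k_\delta=\exp\Big(\frac{T_\delta+o(1)}{\kappa\varepsilon^2}\Big)\ \text{ for BAPG},\qquad k_\delta=\frac{T_\delta+o(1)}{\kappa\varepsilon^5}\ \text{ for dBAPG}.$$

**Proof.** The function $D$ is continuous, and $|S_k\triangle E^\star|=D(t_k)+O(\varepsilon)$. The clock tends to infinity in steps of at most $\kappa\varepsilon^2$. Hence $t_{k_\delta}\to T_\delta$, which gives the first formula. For dBAPG, (8) gives $0\le t_k-\kappa\varepsilon^5k\le\kappa\varepsilon^2(1+\log k)$. The last quantity is $o(1)$ when $t_k\le T$, which gives the second formula. ∎

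The hypothesis holds for all but countably many $\delta$ between $\min D$ and $D(0)$, because the hitting time is a monotone function of $\delta$. By Remark 5, changing the fixed step size changes the exponent for BAPG by a factor of at most six.

## 4 Graph Partition on the Planar Grid

We now apply the theory to an explicit bisection problem. Take $d=2$, the regular grid with $n=m^2$ points and $m$ even, $\varepsilon=n^{-1/6}$, and $\nu=(\frac12,\frac12)$. Let $D_X$ be either matrix of Lemma 2. For an amplitude $A>0$, let $G$ be the periodic solution of

$$\partial_tG=\frac{G_{xx}}{1+G_x^2},\qquad G(x,0)=A\sin2\pi x,$$

and consider the wavy strips

$$E_t=\{(x,y):y-G(x,t)\in[0,\tfrac12)\bmod1\}.$$

The maximum principle bounds $G_x$, so the equation is uniformly parabolic and has a smooth solution for all time. Both boundary curves move by curvature and have total signed curvature zero. Hence (2) holds with $\bar H=0$.

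The mean of $G$ stays zero. By the bound on $G_x$ and the Poincaré inequality,

$$\frac d{dt}\int G^2=-2\int G_x\arctan G_x\le-c\int G^2$$

for some $c>0$. Thus $E_t$ tends in $L^1$ to the flat strip $E^\star$. This strip has perimeter $2$, the least among regions of area $\frac12$ in the square torus (Howards et al., 1999).

On this instance we can also treat BPG, which multiplies $\pi^k$ entrywise by $e^{D_X\pi^k/\rho}$ and takes the exact KL projection onto the feasible set of (1).

**Proposition 10.** *Fix $\beta>0$ and $\theta\in(0,1)$, and start each method at $W/n$.*

*(i) For fixed $0<\delta<|E_0\triangle E^\star|$, the number of iterations until $|S_k\triangle E^\star|\le\delta$ is $\exp(\Theta(n^{1/3}))$ for BAPG and BPG. It is $\Theta(n^{5/6})$ for dBAPG.*

*(ii) Given $M\ge1$, take $A=M$. There is $c>0$ such that, for all large $n$ and all $1\le k\le\exp(cn^{1/3})$, both BAPG and BPG satisfy*

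$$\operatorname{cut}(S_k)\ge M\min_{\#S=n/2}\operatorname{cut}(S).$$

*For BAPG and dBAPG, these statements persist for all starting points with $\|nw^0-W\|_\infty\le\delta_0$, where $\delta_0>0$ does not depend on $n$.*

**Proof.** We first check that the conclusion of Theorem 7 holds here for BPG, with $\kappa_0$ in place of $\kappa$. Translation by $(0,\frac12)$ preserves $P$ and exchanges the columns of $W$. By induction, it exchanges the columns of every row-normalized update. That update is therefore feasible and equals the KL projection, so

$$\ell_{k+1}=\ell_k+\beta P(2p_k-1).$$

This is (6) with $\gamma=0$ and $\mathcal F(p)=\beta K(2p-1)$. By (9), Proposition 4 and (11) hold with $Z=\beta(2\Phi-1)$ and $V=2\beta\psi$, which gives the constant $\kappa_0$. The two-point iteration is $\ell\mapsto\ell+\beta\tanh(\ell/2)$. Hence Lemma 6 holds with $\beta=Z(\infty)$ in place of $2\beta$. Since $\bar H=0$, we can take $Q_k=Z$ and $a_k=h_k=0$ in (21). Steps 2 and 3 are then unnecessary, and Steps 1, 4 and 5 apply with these substitutions.

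(i) Choose $0<T_1<T_2$ such that $D>\delta$ on $[0,T_1]$ and $D(T_2)<\delta$. Apply Theorem 7 with $T=T_2+1$ and $k_0=1$. For large $n$, the clock at the hitting index lies in $[T_1,T]$. Now invert the clock as in Corollary 9, using $\varepsilon^{-2}=n^{1/3}$ and $\varepsilon^{-5}=n^{5/6}$.

(ii) By Assumption 1, every node set $S$ satisfies

$$\frac{\operatorname{cut}(S)}{n\Lambda\varepsilon}=\frac12\int\varphi(\xi)\int_{\mathbb T}\frac{|\mathbf 1_S(x+\varepsilon\xi)-\mathbf 1_S(x)|}\varepsilon\,dx\,d\xi+O(\varepsilon). \tag{26}$$

Let $\omega=\int|\xi_1|\varphi(\xi)\,d\xi$. For a flat strip of $n/2$ cells, (26) is at most $\omega+O(\varepsilon)$. If instead $S\to E_t$ in $L^1$, the signed difference quotients converge to $\xi\cdot\nabla\mathbf 1_{E_t}$ as distributions. Lower semicontinuity of total variation and Fatou's lemma then show that the lower limit of (26) is at least $\frac\omega2\operatorname{Per}(E_t)$.

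Since $\operatorname{Per}(E_0)\ge8M$, there is $T_1>0$ such that $\operatorname{Per}(E_t)\ge4M$ on $[0,T_1]$. Take any sequence of pairs $(n,k)$ with $n\to\infty$ and $t_k\le T_1$. Along a subsequence, $t_k\to t$, and then $S_k\to E_t$ by Theorem 7. Along this subsequence, the ratio of $\operatorname{cut}(S_k)$ to the cut of the flat strip has lower limit at least $2M$. The claimed inequality therefore holds for all large $n$ and all $k$ with $t_k\le T_1$. This range contains $1\le k\le\exp(cn^{1/3})$ for some $c>0$. ∎

## 5 Closing Remark

On geometric graphs, BAPG moves a seed partition along the gradient flow of perimeter at fixed volume, which is the continuum analogue of descent for problem (1). It does so on a logarithmic clock: doubling the flow time requires squaring the number of iterations. This is compatible with asymptotic convergence theorems for BAPG and BPG, which do not bound the length of this transient. A small discount changes the clock and keeps the motion.

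Our results are asymptotic and concern two clusters, uniform density on a flat torus, a fixed normalized step size, and time intervals on which the flow is smooth. For BPG we treated only a symmetric instance. Random initialization, triple junctions between three or more clusters, and the motion past singularities remain open.
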